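# Why River Valleys Form Near the Entropy: A Smoothed Analysis of Next-Token Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen et al. (2024) explain the Warmup-Stable-Decay schedule by conjecturing that the pretraining loss is a *river valley*, in which uncertain tokens create steep hillsides and deterministic tokens create a flat river. They derive this structure for a lookup table. We derive it, with a river of higher dimension, for every smooth network definable in an o-minimal structure, including the GPT-2 and LLaMA architectures. We need three conditions: the token frequencies are slightly perturbed at random, the frequencies of non-dominant continuations have a large gap, and the loss is close enough to the entropy relative to the weight norm.

One half of the conjecture needs neither the gap nor a small loss. At nearly stationary points, flat directions can barely change the odds between two frequent continuations.

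We also study training for globally subanalytic networks, on perturbed data with both uncertain and impossible continuations. Every gradient flow that falls below a fixed loss threshold enters the valley. Up to logarithms, its river loss is $1/t$, while its hill loss and its distance to the river are at most $1/t^2$.

Our constants depend on the architecture and can be exponential in its size. A version of the flatness result for the Langevin equilibrium avoids these constants.

## 1 Introduction

The Warmup-Stable-Decay (WSD) schedule holds the learning rate constant for most of a run and lowers it quickly at the end (Hu et al., 2024). The loss stays high during the constant phase and then drops. Wen et al. (2024) account for this with a geometric model. The Hessian splits into sharp and flat directions, and the points where the gradient is flat form a manifold called the river. A large learning rate travels quickly along the river, and the decay removes the oscillation across it.

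This model is now used to study momentum and schedule-free optimizers as well. In these analyses the valley is an assumption. Wen et al. propose that it comes from the data, since some contexts have one plausible continuation and others have several. They prove this when every logit is a separate parameter, so that the Hessian is block diagonal. In a deep network all contexts share all weights, the Jacobian can be singular, and the curvatures of different tokens can cancel. This leads to our question:

*Does variation in token uncertainty force a river valley in a deep network?*

For exactly prescribed frequencies it does not, and we give one-parameter counterexamples. We show that such examples are fragile. In the spirit of smoothed analysis (Spielman and Teng, 2004), we multiply each frequency by an independent random factor close to one. For smooth definable networks we then prove the following.

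1. **Uncertain tokens stay out of the river, at any loss level.** Where the gradient is small, a flat direction barely changes the log-probability of any frequent context–token pair (Theorem 3.1). A version with explicit constants holds at the equilibrium of a Langevin model of the stable phase with weight decay (Theorem 3.2).

2. **Near the entropy, the data determine the spectrum.** The $j$-th Hessian eigenvalue is comparable to the $j$-th largest frequency of a non-dominant continuation, up to an error controlled by the excess loss. The comparison factors depend on the network, the weight norm and the perturbation (Theorem 4.1).

3. **A large gap in these frequencies creates a river valley.** At sufficiently small excess loss, the eigengap, the slow rotation of the eigenspaces and the river manifold all follow (Theorem 4.2). Gradient flow started there tracks the river (Theorem 4.3).

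4. **Training finds the valley.** Suppose some continuations are uncertain and others are impossible. Below a loss threshold, gradient flow enters the valley and learns the two kinds of tokens at different rates (Theorem 4.4). This holds for globally subanalytic networks. It also holds for standard Transformers with untied output weights, along trajectories whose hidden weights stay bounded.

The nondegeneracy of the Jacobian is a conclusion of our analysis. None of these results assumes homogeneity or a particular initialization scheme.

## 2 Related Work

**River valley landscapes.** Following Wen et al. (2024), Liu et al. (2025) give a thermodynamic account of a model valley, Song et al. (2025) study schedule-free methods, and Lu et al. (2026) analyze momentum under river valley assumptions. Related structures have been constructed locally, under fourth-order growth at a minimizer (Davis et al., 2024) and near nondegenerate critical points (Bégout et al., 2026). Those constructions do not involve the token distribution.

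**Data and the Hessian.** Papyan (2020) and Kunstner et al. (2024) connect curvature to class structure and class frequency, through experiments and simplified models. The closest precursor of Theorem 4.1 is due to Cooper (2021). For the squared loss with generic labels, Cooper uses Sard's theorem to determine the rank of the Hessian at interpolating points. With deterministic tokens, cross-entropy has no interpolating points. We therefore need estimates on whole sublevel sets, with explicit dependence on the weight norm and on each frequency.

**Late-phase dynamics.** For linear models, Ji and Telgarsky (2019) and Thrampoulidis (2024) split the weights into a convergent part and a divergent part. The latter also introduces the sparse next-token formulation used in Theorem 4.4. For deep networks with deterministic labels, the rate $\tilde\Theta(1/t)$ is known under homogeneity (Lyu and Li, 2020) and near-homogeneity (Cai et al., 2025). The latter condition excludes normalization layers and softmax attention. For definable losses, Kranz et al. (2025) prove convergence to the optimal value below a threshold, and Do et al. (2026) study the direction of diverging trajectories. Our concern is the split of the loss and the Hessian by token type.

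**Techniques.** Bounding near-critical values through the bounded complexity of tame sets is the idea of Yomdin's quantitative Sard theorem (Yomdin, 1983). Lemma A.2 is an instance of it. Lemma A.5 extends the Sard theorem at infinity of Kurdyka, Orro and Simon (2000) to include diverging margins. Theorem 3.2 borrows a device from spin glass theory: averaging over a coupling constant controls thermal fluctuations (Ghirlanda and Guerra, 1998).

## 3 Theoretical Analysis of Flat Directions

**Intuition and Outline.** Suppose a flat direction changes the loss of a frequent token. Raising that token's frequency then tilts the landscape along a direction with almost no restoring force. A nearly stationary point must move a long way to compensate. In a tame network, however, such a point can reverse direction only boundedly often as the frequency varies, so its total travel inside a ball is bounded. The situation can therefore occur only for a small set of frequencies. This section makes that argument precise, and Section 4 uses the same idea to build the valley.

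### 3.1 Setting and Assumptions

There are $n$ contexts and $V\ge2$ tokens. A network with weights $w\in\mathbb R^d$ outputs logits $f_{iy}(w)$ and probabilities $p_i(w)=\operatorname{softmax}(f_i(w))$. Given frequencies $c_{iy}\ge0$ and weight decay $\omega\ge0$, the loss is
$$L(w)=\sum_{i,y}c_{iy}\,\ell_{iy}(w)+\frac\omega2\|w\|^2,\qquad \ell_{iy}=-\log p_{iy}.$$

**Assumption 1 (Tame network).** The map $f$ is $C^\infty$ and is definable in an o-minimal structure containing the exponential function.

Polynomials, square roots, $\exp$, $\log$ and the Gaussian error function are definable in a common o-minimal structure (Wilkie, 1999). Assumption 1 therefore covers Transformers of any depth with softmax attention, GELU or SwiGLU blocks, and LayerNorm or RMSNorm with a positive stabilizer. Every derivative of such a Transformer grows at most polynomially in $\|w\|$.

**Assumption 2 (Perturbed frequencies).** Let $(\bar c_{iy})$ be any probability distribution that gives each context positive mass, and let $\sigma\in(0,1/2]$. The frequencies are $c_{iy}=\xi_{iy}\bar c_{iy}$, where the $\xi_{iy}$ are independent and uniform on $[1-\sigma,1+\sigma]$.

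The perturbation keeps deterministic contexts deterministic and rare tokens rare. We do not renormalize, since the total mass remains in $[1/2,3/2]$.

Throughout, $K$ is a sufficiently large constant that depends only on the map $f$, including $n$, $V$ and $d$. We write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $\nabla^2L(w)$.

### 3.2 Flat Directions at Any Loss Level

For $r,\epsilon>0$, consider the nearly stationary points together with their flat directions:
$$\mathcal F=\big\{(w,v):\ \|w\|\le r,\ \|v\|=1,\ \|\nabla L(w)\|+r\|\nabla^2L(w)v\|\le\epsilon\big\}.$$

**Theorem 3.1.** *Under Assumptions 1 and 2, for all $r,\epsilon>0$,*
$$\mathbb E\ \sup_{(w,v)\in\mathcal F}\ \sum_{i,y}c_{iy}\,\big|\langle\nabla\ell_{iy}(w),v\rangle\big|\ \le\ \frac{K\epsilon}{\sigma},$$
*where the supremum of the empty set is zero.*

The proof is in Appendix A.2. The absolute values are inside the sum, so a direction cannot be flat through cancellation between tokens. By Markov's inequality, with probability at least $1-\delta$, every $(w,v)\in\mathcal F$ satisfies
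$$\big|\langle\nabla(f_{iy}-f_{iy'})(w),v\rangle\big|\le\frac{K\epsilon}{\sigma\delta\,\min(c_{iy},c_{iy'})}\qquad\text{for all } i,y,y'.$$
The odds between two frequent continuations are thus nearly frozen along $v$. A flat direction can change a logit difference quickly only if one of the two pairs is rare, as in a nearly deterministic context or a rare context.

The theorem applies to the direction in which a slowly improving run moves. Let $\mathcal L(t)$ be the loss along gradient flow, and let $v=\nabla L/\|\nabla L\|$. Differentiating $\mathcal L'=-\|\nabla L\|^2$ twice gives
$$4\|\nabla^2L\,v\|^2\le|\mathcal L'''|/|\mathcal L'|+2\|\nabla^3L\|\,|\mathcal L'|^{1/2}.$$
For a bounded run whose loss curve and its derivatives follow a power law, the right side tends to zero.

**The perturbation is necessary.** Take $\omega=0$ and two binary contexts with all four frequencies equal to $1/4$. Let their log-odds be $z_1=\tanh w$ and the positive solution $z_2$ of $\cosh(z_1/2)\cosh(z_2/2)=2$. Then $L$ is constant, although both uncertain predictions move with $w$.

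### 3.3 Stable Phase

The constant $K$ can be very large, because Theorem 3.1 covers every point of a ball. It disappears if we ask only about typical points.

We model a constant learning rate with isotropic gradient noise by $dw=-\nabla L\,dt+\sqrt{2/\beta}\,dB_t$, where $1/\beta$ is proportional to the learning rate. The stationary law is $\nu\propto e^{-\beta L}$. Let $\Pi_\tau(w)$ project onto the Hessian eigenspaces with eigenvalues in $[-\tau,\tau]$.

**Theorem 3.2.** *Suppose Assumption 2 holds, $\omega>0$, and $f$ is smooth with all derivatives of polynomial growth. For every $\beta>0$, every $\tau\in(0,1]$ and every pair with $\bar c_{iy}>0$,*
$$\mathbb E_c\,\mathbb E_{w\sim\nu}\|\Pi_\tau\nabla\ell_{iy}\|^2\le\frac{\tau}{\bar c_{iy}}\cdot\frac{\bar\ell_{iy}}{\sigma}+\frac{d\,B_{iy}}{\beta\tau^3}.$$
*Here $\bar\ell_{iy}$ is the largest value of $\mathbb E_\nu\ell_{iy}$ over the possible perturbations, and*
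$$B_{iy}=\mathbb E_c\mathbb E_\nu\big(\|\nabla^2\ell_{iy}\|+\|\nabla^3L\|\,\|\nabla\ell_{iy}\|\big)^2.$$

The proof is in Appendix A.3. At a small learning rate the first term dominates. A token's gradient then has little weight in directions whose curvature is far below the token's frequency. This is a statement about equilibrium, and we make no claim about mixing times.

## 4 Token Uncertainty Creates the River Valley

Write $\pi_i=\sum_yc_{iy}$ and $P_{iy}=c_{iy}/\pi_i$. The excess of the cross-entropy over the entropy is
$$E(w)=\sum_i\pi_i\,\mathrm{KL}\big(P_i\,\|\,p_i(w)\big).$$

In each context, fix a token $y_i$ that maximizes $\bar c_{iy}$. We call the other $N=n(V-1)$ pairs $(i,y)$ *minority pairs*. Sort their base frequencies as $u_1\ge\dots\ge u_N$, and set $u_j=0$ for $j>N$. A deterministic context contributes only zeros to this list, while a frequent uncertain context contributes large entries.

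Given a radius $r$, let $M\ge1$ bound the derivatives of $f$ of orders one to three on $\{\|w\|\le r\}$.

### 4.1 The Hessian Spectrum

**Theorem 4.1.** *Under Assumptions 1 and 2, fix $r\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\|w\|\le r$ and all $j\le d$,*
$$\Big(\frac{\sigma\delta}{Kr}\Big)^2u_j-KM^2\sqrt{E(w)}\ \le\ \lambda_j-\omega\ \le\ KM^2\Big(u_j+\sqrt{E(w)}\Big).$$

The proof is in Appendix A.4. The sum $\sum_ju_j$ is within a factor of two of the average Gini impurity of the base distribution. Wen et al. identify that impurity with the Hessian trace of a lookup table at its optimum. Theorem 4.1 gives a comparison for each eigenvalue and for every tame network.

The perturbation is again necessary. For one fair binary context with log-odds $w^2$ and no weight decay, the Hessian vanishes at the minimizer, although $u_1=1/2$.

An exponential constant is also unavoidable. The log-odds $\sum_{l\le d}2^{-l}(3w_l^2-2w_l^3)$ has critical values that are $2^{-d}$-dense in $[0,1]$. Every target in that interval is therefore fitted to accuracy $2^{-d}$ at a point whose Hessian is $O(2^{-d})$.

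### 4.2 The River Valley

Suppose the first $k$ minority pairs are much more frequent than the rest. Let $h(w)\in\mathbb R^k$ collect their log-odds $f_{iy}-f_{iy_i}$, and let $\Pi_h$ project onto the span of $\nabla h_1,\dots,\nabla h_k$. Let $P_S$ project onto the top $k$ Hessian eigenvectors, and put $P_F=I-P_S$.

**Theorem 4.2 (River valley).** *Under Assumptions 1 and 2, fix $r\ge4$, $\delta\in(0,1)$, $\kappa\in(0,0.01]$ and $1\le k<d$ with $u_k>0$. Define*
$$\gamma=\Big(\frac{\sigma\delta}{Kr}\Big)^2u_k,\qquad \Lambda=KM^3,\qquad \epsilon=\frac{\kappa\gamma^2}{\Lambda^2},\qquad \epsilon_0=\frac{\gamma\epsilon}{\Lambda^2},$$
$$U=\{\|w\|<r,\ E<\epsilon^2\},\qquad U_0=\{\|w\|<r-1,\ E<\epsilon_0^2\}.$$
*Suppose $u_{k+1}\le\epsilon$ and $\omega\le\epsilon_0^2/r^2$. With probability at least $1-\delta$, the following hold on all of $U$.*

1. *Eigengap: $\lambda_k\ge\gamma$, and $|\lambda_j|\le\kappa\gamma$ for every $j>k$.*
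2. *Slow spinning: $\sup_U\|\nabla L\|\cdot\sup_U\|\nabla P_S\|\le\kappa\gamma$.*
3. *The hillsides are the uncertain tokens: $\|P_S-\Pi_h\|\le\kappa$.*
4. *The river exists: $\mathcal M=\{w\in U:P_S\nabla L(w)=0\}$ is a manifold of dimension $d-k$, and every $w\in U_0$ satisfies $\operatorname{dist}(w,\mathcal M)\le2\|P_S\nabla L(w)\|/\gamma$.*

The proof is in Appendix A.5. The manifold $\mathcal M$ is a generalized river in the sense of Wen et al. Items 1 and 2 are the corresponding forms of their eigengap and slow spinning assumptions.

We depart from two of their technical conditions. We impose no lower bound on the gradient, since $U$ may contain minimizers. They also require a collar of width $10\Delta/\gamma$ on which $\|\nabla L\|\le\Delta$. This cannot hold literally, because crossing the collar in a sharp direction changes the gradient by more than $2\Delta$. The pair $U_0\subset U$ takes its place.

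**The valley is nonempty for expressive Transformers.** Suppose the unembedding is a free matrix, and the $n$ final hidden states are linearly independent for some hidden weights. For $x\in(0,1/2]$, the logits $\log(c_{iy}+x)$ can then be realized with $\|w\|\le K\log(1/x)$, and they give $E\le nVx$.

The smallest excess loss in the ball thus decays exponentially in $r$, whereas $\epsilon_0$ decays polynomially. Hence $U_0$ is nonempty for a radius logarithmic in $1/(\kappa\sigma\delta u_k)$. At that radius the gap condition reads $u_{k+1}\lesssim\kappa(\sigma\delta)^4u_k^2$, up to logarithms and architecture constants.

### 4.3 Gradient Flow Dynamics

We now consider the flow $\dot w=-\nabla L(w)$, beginning with runs that start inside the valley.

**Theorem 4.3.** *In the setting of Theorem 4.2, the following holds on the same event. Suppose $\|w(0)\|\le r/2$ and $e_0:=E(w(0))+\frac\omega2\|w(0)\|^2<\epsilon_0^2$. Then for all $t\le r^2/(16\epsilon_0^2)$, we have $w(t)\in U_0$ and*
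$$\frac\gamma2\operatorname{dist}(w(t),\mathcal M)\le\|P_S\nabla L(w(t))\|\le\kappa\|P_F\nabla L(w(t))\|+e^{-\gamma t}\|\nabla L(w(0))\|.$$
*If also $\omega>0$ and $e_0\le\omega r^2/8$, this holds for all $t\ge0$.*

The proof is in Appendix A.5. The theorem requires the loss to be small *relative to the norm*. Without weight decay, impossible continuations drive the norm to infinity as the loss approaches the entropy. It is then unclear whether training ever reaches this regime. We show that it does for the following networks.

**Assumption 3.** One of the following holds.

- (a) The map $f$ is globally subanalytic, and $\Omega=\mathbb R^d$.
- (b) The weights split as $(w^{\rm hid},w^{\rm out})$, and $f$ is a polynomial in $w^{\rm out}$ with coefficients analytic in $w^{\rm hid}$. Here $\Omega=\{\|w^{\rm hid}\|\le r_0\}$ for some fixed $r_0$.

Case (a) allows biases, residual connections, gating, normalization layers, smooth algebraic activations, and analytic functions of compactly bounded arguments. In particular, it allows softmax attention with normalized queries and keys at a fixed temperature. Case (b) covers standard Transformers with an untied unembedding.

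Let $S_i$ be the support of $P_i$. The chain rule for relative entropy gives $E=Q+R$, where
$$Q=\sum_i\pi_i\,\mathrm{KL}\big(P_i\,\|\,p_i(\cdot\mid S_i)\big),\qquad R=-\sum_i\pi_i\log p_i(S_i).$$
The *hill loss* $Q$ measures miscalibration among the possible continuations. The *river loss* $R$ measures the mass placed on impossible ones. A deterministic context contributes only to $R$.

**Theorem 4.4.** *Suppose Assumptions 1–3 hold, $\omega=0$, and $u_k>0=u_{k+1}$ for some $1\le k<N$. Almost surely there is $E_*>0$ such that every gradient flow that starts with $E<E_*$ and stays in $\Omega$ has the following properties as $t\to\infty$.*

1. *The two kinds of tokens are learned at different rates:*
$$R=\tilde\Theta(1/t),\qquad Q=\tilde O(1/t^2),\qquad \|w\|=\tilde O(1).$$
2. *The eigengap widens without bound:*
$$\lambda_k=\tilde\Theta(1),\qquad \max_{j>k}|\lambda_j|=\tilde O(1/t),\qquad \|P_S-\Pi_h\|=\tilde O(1/t).$$
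3. *The flow is within $\tilde O(1/t^2)$ of the river $\{P_S\nabla L=0\}$. Its speed is $\tilde\Theta(1/t)$, and*
$$\dot w=-(I-\Pi_h)\nabla R+\tilde O(1/t^2).$$

*The tildes hide powers of $\log t$ and constants that may depend on the data and the trajectory.*

In case (a), the threshold $E_*$ does not depend on the initial norm, and the requirement to stay in $\Omega$ is vacuous. The proof is in Appendix A.6.

*Proof Sketch.* For a homogeneous network with deterministic labels, rescaling the weights increases all margins. Here the network need not be homogeneous, and rescaling would spoil the uncertain predictions in any case. We show that generic frequencies supply a substitute for Euler's identity:
$$(1+\|w\|)\,\|\nabla L\|\gtrsim\sqrt Q+R\log(1/R).$$
This keeps the norm polylogarithmic in $1/E$. The loss therefore falls below every inverse power of the norm, which places the flow in the valley.

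### 4.4 Future Extensions

We establish the valley only near the entropy, and our river has dimension $d-k$. Large pretraining runs are far from the entropy of their training data. In that regime Section 3 constrains the flat directions, but it does not produce an eigengap. We also leave open whether minibatch SGD at a large constant learning rate finds the valley, and how the picture changes under adaptive preconditioning.

Some condition beyond Assumption 1 is needed in Theorem 4.4. Take one context with logits $(0,\ w_1/(1+e^{w_2}),\ -w_2)$, where the third token is impossible and the first two have unequal frequencies. A small loss forces $\|w\|\gtrsim1/E$, which contradicts item 1.

## 5 Conclusion

For tame networks with perturbed token frequencies, the river valley can be derived from the data. Near the entropy, the minority frequencies control the Hessian spectrum, and a large gap among them produces hillsides and a river. Under Assumption 3 and with sparse targets, gradient flow below a loss threshold reaches this valley and follows it. At any loss level, the flat directions at nearly stationary points leave the odds of frequent continuations almost unchanged.

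## References

- P. Bégout, J. Bolte, T. Mariotti, F. Silva (2026). Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent. arXiv:2604.11213.
- Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, P. Bartlett (2025). Implicit bias of gradient descent for non-homogeneous deep networks. ICML.
- Y. Cooper (2021). Global minima of overparameterized neural networks. *SIAM J. Math. Data Sci.*
- D. Davis, D. Drusvyatskiy, L. Jiang (2024). Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. Preprint.
- T. Do, A. Jentzen, B. Kuckuck (2026). On the gradient conjecture at infinity. arXiv:2610.29211.
- L. van den Dries (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.
- L. van den Dries, C. Miller (1996). Geometric categories and o-minimal structures. *Duke Math. J.*
- S. Ghirlanda, F. Guerra (1998). General properties of overlap probability distributions in disordered spin systems. *J. Phys. A.*
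- S. Hu et al. (2024). MiniCPM: Unveiling the potential of small language models with scalable training strategies. Preprint.
- Z. Ji, M. Telgarsky (2019). The implicit bias of gradient descent on nonseparable data. COLT.
- J. Kranz, D. Gallon, S. Dereich, A. Jentzen (2025). SAD neural networks. arXiv:2505.09572.
- F. Kunstner et al. (2024). Heavy-tailed class imbalance and why Adam outperforms gradient descent on language models. NeurIPS.
- K. Kurdyka, P. Orro, S. Simon (2000). Semialgebraic Sard theorem for generalized critical values. *J. Differential Geom.*
- J.-M. Lion, J.-P. Rolin (1997). Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier.*
- Z. Liu, Y. Liu, J. Gore, M. Tegmark (2025). Neural thermodynamic laws for large language model training. arXiv:2505.10559.
- M. Lu et al. (2026). Towards understanding momentum acceleration in river-valley loss landscape. arXiv:2609.30957.
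- K. Lyu, J. Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. ICLR.
- V. Papyan (2020). Traces of class/cross-class structure pervade deep learning spectra. *JMLR.*
- W. Pawłucki (1984). Le théorème de Puiseux pour une application sous-analytique. *Bull. Polish Acad. Sci. Math.*
- M. Song, B. Baek, K. Ahn, C. Yun (2025). Through the river: Understanding the benefit of schedule-free methods for language model training. Preprint.
- D. Spielman, S.-H. Teng (2004). Smoothed analysis of algorithms. *J. ACM.*
- C. Thrampoulidis (2024). Implicit optimization bias of next-token prediction in linear models. NeurIPS.
- K. Wen, Z. Li, J. Wang, D. Hall, P. Liang, T. Ma (2024). Understanding warmup-stable-decay learning rates: A river valley loss landscape perspective. arXiv:2410.05192.
- A. Wilkie (1999). A theorem of the complement and some new o-minimal structures. *Selecta Math.*
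- Y. Yomdin (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*

## A Omitted Proofs

### A.1 Notation and Cited Facts

Norms of matrices and tensors are operator norms, and $D$ denotes the Jacobian. The constants $K,K_1,K_2,\dots$ depend only on $f$.

We use four standard facts. For (F1)–(F3), see van den Dries (1998) and van den Dries and Miller (1996). Fact (F4) is the Puiseux theorem with parameters (Pawłucki, 1984; see also Lion and Rolin, 1997).

- **(F1) Choice.** Every definable family of nonempty sets has a definable selection.
- **(F2) Uniform monotonicity.** For a definable family of functions of one variable, there is an integer $J$ with the following property. The domain of each member is a union of at most $J$ points and open intervals, and the member is $C^1$ and monotone on each interval.
- **(F3)** Globally subanalytic sets form an o-minimal structure. Such a set with empty interior has measure zero. A continuous globally subanalytic function on $\mathbb R^d$ has polynomial growth.
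- **(F4)** Let $\phi(b,s)$ be globally subanalytic on $\mathcal B\times(0,1)$, where $\mathcal B$ is an open ball. After shrinking $\mathcal B$, for small $s$ either $\phi\equiv0$ or $\phi=s^\alpha\tilde\phi(b,s^{1/q})$. Here $\alpha\in\mathbb Q$, $q\in\mathbb N$, and $\tilde\phi$ is analytic and nonvanishing near $\overline{\mathcal B}\times\{0\}$.

**Lemma A.1.** *For a definable family of vector-valued maps $\phi_a$ with domains $I_a\subset\mathbb R$, there is a constant $C$, independent of $a$, such that $\int_{I_a}\|\phi_a'\|\le C\sup_{I_a}\|\phi_a\|$.*

*Proof.* Apply (F2) to each coordinate. Each monotone piece has variation at most $2\sup\|\phi_a\|$. ∎

### A.2 Proof of Theorem 3.1

Fix a pair with $\bar c_{iy}>0$. Condition on the other frequencies and write $x=c_{iy}$. Let $I$ be the set of $x>0$ for which $\mathcal F$ is nonempty.

The set $\mathcal F$ is compact. By (F1), for $x\in I$ we can choose $(w(x),v(x))\in\mathcal F$ maximizing $|\langle\nabla\ell_{iy}(w),v\rangle|$. The choice is definable jointly in $x$, the other frequencies, $\omega$, $r$ and $\epsilon$.

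Let $G(x)=\nabla L(w(x))$, where $L$ uses the frequency $x$. At all but finitely many $x\in I$,
$$G'(x)=\nabla\ell_{iy}(w(x))+\nabla^2L(w(x))\,w'(x).$$
Taking the inner product with $v(x)$ gives
$$|\langle\nabla\ell_{iy}(w(x)),v(x)\rangle|\le\|G'(x)\|+\frac\epsilon r\|w'(x)\|.$$
Since $\|G\|\le\epsilon$ and $\|w\|\le r$, Lemma A.1 bounds the integral of the right side over $I$ by $K\epsilon$.

The density of $x$ is at most $1/(2\sigma\bar c_{iy})$, and $x\le\frac32\bar c_{iy}$. Therefore
$$\mathbb E\sup_{\mathcal F}c_{iy}|\langle\nabla\ell_{iy},v\rangle|\le K\epsilon/\sigma.$$
Summing over the pairs proves the theorem. ∎

### A.3 Proof of Theorem 3.2

Write $\ell=\ell_{iy}$ and $H=\nabla^2L$. The measure $\nu$ has Gaussian tails and all integrands below have polynomial growth. This justifies differentiating under the integral and integrating by parts.

**Step 1: the variance of $\ell$ is small.** We have $\partial_{c_{iy}}\mathbb E_\nu\ell=-\beta\operatorname{Var}_\nu\ell$. Integrating over $c_{iy}$ and using $\ell\ge0$ gives
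$$\mathbb E_c\big[\beta\operatorname{Var}_\nu\ell\big]\le\frac{\bar\ell_{iy}}{2\sigma\bar c_{iy}}.\tag{1}$$

**Step 2: a flat gradient forces a large variance.** For a vector field $X$, put $X^*=\beta\langle X,\nabla L\rangle-\operatorname{div}X$. Integration by parts gives $\mathbb E_\nu[\phi X^*]=\mathbb E_\nu\langle X,\nabla\phi\rangle$, and in particular $\mathbb E_\nu X^*=0$.

Take $\phi=X^*$, and use $\mathbb E_\nu Y^*=0$ for the field $Y=(DX)X$. This yields the standard identity
$$\mathbb E_\nu(X^*)^2=\mathbb E_\nu\big[\beta X^\top HX+\operatorname{tr}((DX)^2)\big].\tag{2}$$

Choose $X=\psi(H)\nabla\ell$ with $\psi(x)=\tau/(x^2+\tau^2)$. Set $A=\mathbb E_\nu\langle X,\nabla\ell\rangle\ge0$ and $Z=\mathbb E_\nu\|DX\|_{\rm Frob}^2$. Since $x\psi(x)\le1/2$, Cauchy–Schwarz and (2) give
$$A^2\le\operatorname{Var}_\nu\ell\cdot(\beta A/2+Z).$$
It follows that
$$A\le\tfrac12\beta\operatorname{Var}_\nu\ell+\sqrt{Z\operatorname{Var}_\nu\ell}\le\beta\operatorname{Var}_\nu\ell+\frac Z{2\beta}.$$

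The matrix $\psi(H)$ is the imaginary part of $(H-\mathrm i\tau)^{-1}$. Its norm is at most $1/\tau$, and its derivative has norm at most $\|\nabla^3L\|/\tau^2$. Since $\tau\le1$, we obtain $\mathbb E_cZ\le dB_{iy}/\tau^4$.

Finally, $\psi\ge1/(2\tau)$ on $[-\tau,\tau]$, so $\mathbb E_\nu\|\Pi_\tau\nabla\ell\|^2\le2\tau A$. Averaging over $c$ and applying (1) completes the proof. ∎

### A.4 Proof of Theorem 4.1

Let $z(w)\in\mathbb R^N$ list the log-odds $f_{iy}-f_{iy_i}$ of the minority pairs in sorted order. For $j$ with $u_j>0$, let $h^j$ consist of the first $j$ coordinates of $z$. Let $b^j$ consist of their targets $\log(c_{iy}/c_{iy_i})$.

**Lemma A.2.** *Let $s_*=\sigma\delta/K_1$, with $K_1$ large. With probability at least $1-\delta$, for every $j$ with $u_j>0$ and every $\|w\|\le r$,*
$$\|h^j(w)-b^j\|\le s_*\quad\Longrightarrow\quad\|Dh^j(w)^\top a\|\ge s_*/r\ \text{ for all unit }a\in\mathbb R^j.$$

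*Proof.* A violating unit vector has some coordinate with $|a_l|\ge N^{-1/2}$. Fix $j$ and $l$, and condition on all frequencies except the frequency $x$ of the $l$-th minority pair. Let $I$ be the set of $x$ for which such a violation exists.

By (F1), choose witnesses $w(x)$ and $a(x)$ definably in all parameters. Put $G(x)=h^j(w(x))-b^j(x)$. Only the $l$-th target depends on $x$, and its derivative is $1/x$. Hence
$$\langle a,G'\rangle=\langle Dh^{j\top}a,w'\rangle-\frac{a_l}x,\qquad\text{so}\qquad\frac1{x\sqrt N}\le\|G'\|+\frac{s_*}r\|w'\|.$$
By Lemma A.1, $\int_Idx/x\le Ks_*$. The density of $x$ is at most $1/(\sigma x)$, so $\mathbb P(x\in I)\le Ks_*/\sigma$. A union bound over $j$ and $l$ finishes the proof. ∎

Pinsker's inequality and Cauchy–Schwarz give
$$\sum_i\pi_i\|p_i-P_i\|_1\le\sqrt{3E}.\tag{3}$$
As a function of $z$, the cross-entropy has gradient entries $\pi_i(p_{iy}-P_{iy})$. Its Hessian has blocks $\pi_i(\operatorname{diag}p_i-p_ip_i^\top)$, restricted to the minority coordinates. Let $F$ be the same block matrix with $P_i$ in place of $p_i$. The chain rule and (3) give
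$$\|\nabla E\|\le KM\sqrt E,\qquad\|\nabla^2L-\omega I-Dz^\top F\,Dz\|\le KM^2\sqrt E.\tag{4}$$

By Cauchy–Schwarz,
$$\Big(\sum_{y\ne y_i}P_{iy}a_y\Big)^2\le(1-P_{iy_i})\sum_{y\ne y_i}P_{iy}a_y^2.$$
Since $P_{iy_i}\ge1/(3V)$, this implies
$$\frac1{6V}\operatorname{diag}(u)\preceq F\preceq\frac32\operatorname{diag}(u).\tag{5}$$
Thus $\lambda_j(Dz^\top F\,Dz)\le\frac32\|Dz\|^2u_j$. The upper bound of the theorem follows from (4) and Weyl's inequality.

For the lower bound, work on the event of Lemma A.2. First suppose that $u_j>0$ and
$$\sqrt{E(w)}\le s_*u_j/K_2.\tag{6}$$
The first $j$ minority pairs, and the dominant pairs of their contexts, have $c_{iy}\ge u_j/2$. By (3), each of them satisfies $|p_{iy}/P_{iy}-1|\le2\sqrt{3E}/u_j$. For large $K_2$, this gives $\|h^j-b^j\|\le s_*$. Lemma A.2 and (5) then yield
$$\lambda_j(Dz^\top F\,Dz)\ge\frac{u_j}{6V}\,\lambda_j(Dh^{j\top}Dh^j)\ge\frac{u_js_*^2}{6Vr^2}.$$

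In the remaining cases, $u_js_*^2/(6Vr^2)\le K_2\sqrt E$, and we use only that $Dz^\top F\,Dz\succeq0$. In all cases the lower bound follows from (4). ∎

### A.5 Proofs of Theorems 4.2 and 4.3

**Lemma A.3.** *Let $H$ be a $C^1$ path of symmetric matrices with $\lambda_k(H)-\lambda_{k+1}(H)\ge\gamma>0$. Its top-$k$ spectral projector $P$ satisfies $\|P'\|\le\|H'\|/\gamma$.*

*Proof.* Differentiating $P^2=P$ shows that $P'=X+X^\top$, where $X=PP'(I-P)$. Hence $\|P'\|=\|X\|$. Let $H_S$ and $H_F$ be the restrictions of $H$ to the range and kernel of $P$. Differentiating $HP=PH$ gives $H_SX-XH_F=PH'(I-P)$. Therefore
$$X=\int_0^\infty e^{-sH_S}PH'(I-P)e^{sH_F}\,ds,$$
and the bound follows. ∎

**Lemma A.4.** *Let $0<\gamma\le1\le\Lambda_0$. Suppose that on the closed ball of radius $\varrho$ about $w_0$,*
$$\lambda_k\ge\gamma,\quad\lambda_k-\lambda_{k+1}\ge\gamma,\quad\|\nabla L\|\le\Delta,\quad\|\nabla^2L\|,\|\nabla^3L\|\le\Lambda_0,$$
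*where $\Lambda_0\Delta+2\Lambda_0^2\varrho\le\gamma^2/2$. Then $\{P_S\nabla L=0\}$ is a manifold of dimension $d-k$ in the open ball. If $2\|P_S\nabla L(w_0)\|/\gamma\le\varrho$, this zero set has a point within that distance of $w_0$.*

*Proof.* Let the columns of $W$ be an orthonormal basis of the range of $P_S(w_0)$. Put $\Psi=W^\top P_S\nabla L$ and $H_0=W^\top\nabla^2L(w_0)W\succeq\gamma I$.

By Lemma A.3, $\|P_S(w)-P_S(w_0)\|\le\Lambda_0\varrho/\gamma<1$ on the ball. Hence $\Psi$ and $P_S\nabla L$ have the same zeros. The product rule gives
$$\|D\Psi(w)W-H_0\|\le\frac{\Lambda_0\Delta}\gamma+\Big(\frac{\Lambda_0^2}\gamma+\Lambda_0\Big)\varrho\le\frac\gamma2.$$
So $\Psi$ is a submersion, which proves the first claim.

The map $x\mapsto x-H_0^{-1}\Psi(w_0+Wx)$ is a $\frac12$-contraction of the ball $\|x\|\le2\|\Psi(w_0)\|/\gamma$ into itself. Its fixed point is the required zero. ∎

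*Proof of Theorem 4.2.* Work on the event of Lemma A.2. Let $F_k$ be the leading $k\times k$ block of $F$, and put $A=Dh^\top F_kDh$.

On $U$ we have $\sqrt E<\epsilon\le\gamma$, so (6) holds for $j=k$ when $K$ is large. By Lemma A.2 and (5), $A$ has rank $k$, its range is that of $\Pi_h$, and $\lambda_k(A)\ge2\gamma$.

Every entry of $F$ outside $F_k$ has absolute value at most $\frac32u_{k+1}\le\frac32\epsilon$. Put $\Lambda_0=\Lambda/100$. For large $K$, (4) gives on $U$
$$\|\nabla^2L-A\|\le\Lambda_0\epsilon,\qquad\|\nabla L\|\le\Lambda_0\epsilon,\qquad\|\nabla^2L\|,\|\nabla^3L\|\le\Lambda_0.$$
It also shows that $\|\nabla L\|\le\Lambda_0\epsilon_0$ on $U_0$, and that $\sqrt E$ is $\Lambda_0$-Lipschitz on the ball of radius $r$.

Weyl's inequality and Lemma A.3 now give
$$\lambda_k\ge1.9\gamma,\qquad\max_{j>k}|\lambda_j|\le\frac{\kappa\gamma}{100},\qquad\sup_U\|\nabla L\|\sup_U\|\nabla P_S\|\le\frac{\Lambda_0^2\epsilon}\gamma\le\frac{\kappa\gamma}{100}.\tag{7}$$
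This proves items 1 and 2. Applying Lemma A.3 along the segment from $A$ to $\nabla^2L$ gives $\|P_S-\Pi_h\|\le\Lambda_0\epsilon/\gamma\le\kappa$, which is item 3.

Since $3\Lambda_0^2\epsilon\le\gamma^2/2$, Lemma A.4 applies to every closed ball in $U$ of radius at most $\epsilon$. Hence $\mathcal M$ is a manifold. For $w_0\in U_0$, the ball of radius $\varrho=\epsilon/(2\Lambda_0)$ lies in $U$, by the Lipschitz bound on $\sqrt E$. Moreover,
$$2\|\nabla L(w_0)\|/\gamma\le2\Lambda_0\epsilon/\Lambda^2\le\varrho.$$
Lemma A.4 gives the distance bound in item 4. ∎

*Proof of Theorem 4.3.* The nonnegative quantity $E+\frac\omega2\|w\|^2$ decreases at rate $\|\dot w\|^2$. Therefore $E(w(t))\le e_0$ and $\|w(t)-w(0)\|\le\sqrt{te_0}$. For $t\le r^2/(16\epsilon_0^2)$, this gives $\|w(t)\|<3r/4\le r-1$. If $\omega>0$ and $e_0\le\omega r^2/8$, then $\|w(t)\|\le r/2$ for all $t$. In both cases $w(t)\in U_0$.

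The rest follows the cone argument of Wen et al. Put $g_S=\|P_S\nabla L\|$ and $g_F=\|P_F\nabla L\|$. By (7), for almost every $t$,
$$\dot g_S\le-1.9\gamma g_S+\frac{\kappa\gamma}{100}(g_S+g_F),\qquad\dot g_F\ge-\frac{\kappa\gamma}{100}(g_S+2g_F).$$
Hence $\frac d{dt}(g_S-\kappa g_F)\le-\gamma(g_S-\kappa g_F)$. Grönwall's inequality and item 4 of Theorem 4.2 complete the proof. ∎

### A.6 Proof of Theorem 4.4

Let $\Omega'=\mathbb R^d$ in case (a), and let $\Omega'=\{\|w^{\rm hid}\|<r_0+1\}$ in case (b). In both cases $f$ is globally subanalytic on $\Omega'$. Its derivatives there grow at most polynomially in $\rho=1+\|w\|$.

Write $z=(h,-m)$, so that $m_1,\dots,m_{N-k}$ are the margins against the impossible continuations. Let $b=b^k$ be the target of $h$.

**Lemma A.5.** *For almost every $b\in\mathbb R^k$ there is $s>0$ with the following property. If $w\in\Omega'$, $\|h(w)-b\|<s$ and $\min_lm_l(w)>1/s$, then for all $a\in\mathbb R^k$ and all $\mu_l\ge0$,*
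$$\rho\,\Big\|Dh^\top a-\sum_l\mu_l\nabla m_l\Big\|\ge s\Big(\|a\|+\sum_l\mu_lm_l\Big).\tag{8}$$

*Proof.* The set of $b$ for which no $s$ works is globally subanalytic. By (F3), it suffices to show that it contains no ball. Suppose it contains a ball $\mathcal B$.

By (F1), for $(b,s)\in\mathcal B\times(0,1)$ we can choose a globally subanalytic family of violations $(w,a,\mu)(b,s)$. Normalize them so that $\|a\|+\sum_l\mu_lm_l=1$. The vector $g=Dh^\top a-\sum_l\mu_l\nabla m_l$ then satisfies $\rho\|g\|<s$.

Apply (F4) to each coordinate of $w(b,s)$, of $h(w(b,s))-b$ and of $m(w(b,s))$. Fix $b$ in the resulting smaller ball. Every nonzero coordinate $\phi$, with exponent $\alpha$, satisfies
$$\|\partial_b\phi\|\le C|\phi|,\qquad s\,\partial_s\phi=(\alpha+o(1))\phi\qquad(s\to0).$$
The nonzero coordinates of $h-b$ have positive exponents, because they tend to zero. Each $m_l$ has a negative exponent $\alpha_l$, because it tends to infinity.

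Let $e=a/\|a\|$, with $e=0$ if $a=0$. Fix $T$ such that $T|\alpha_l|\ge C+2$ for all $l$, and consider the direction
$$v=(\partial_bw)\,e+T\,s\,\partial_sw.$$
For small $s$, the chain rule gives
$$\|v\|=O(\rho),\qquad Dh\,v=e+o(1),\qquad-\langle\nabla m_l,v\rangle\ge m_l.$$
Therefore $\langle g,v\rangle\ge\|a\|+\sum_l\mu_lm_l-o(1)=1-o(1)$. On the other hand, $|\langle g,v\rangle|=O(\rho\|g\|)=O(s)$. This is a contradiction. ∎

Under Assumption 2 the target $b$ has a density, so Lemma A.5 applies almost surely. Fix such frequencies. From now on, constants may depend on them.

**Step 1: a gradient inequality.** We can write $Q=\tilde Q(h)$, where $\tilde Q$ is smooth, strictly convex and coercive. It has a nondegenerate minimum of zero at $b$. We also have
$$R=\sum_i\pi_i\log\Big(1+\frac{\sum_{y\notin S_i}e^{-m_{iy}}}{1+\sum_{y\in S_i\setminus\{y_i\}}e^{h_{iy}}}\Big).$$
For $E$ below a small threshold $E_*$, these formulas give three facts:

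- $\|h-b\|^2\asymp\|\nabla\tilde Q(h)\|^2\asymp Q$.
- $m_l\ge\log(1/R)-C$ for every $l$.
- The first two derivatives of $R$ with respect to $z$ are $O(R)$.

The gradient is $\nabla L=Dh^\top a-\sum_l\mu_l\nabla m_l$. Here $a=\nabla\tilde Q(h)+O(R)$, and the $\mu_l$ are the numbers $\pi_ip_{iy}$ for $y\notin S_i$, so that $\sum_l\mu_l\asymp R$. After decreasing $E_*$, (8) gives
$$\rho\|\nabla L\|\gtrsim\sqrt Q+R\log(1/R)\ge E\log(1/E).\tag{9}$$
The last step uses that $x\log(1/x)$ is subadditive and at most $\sqrt x$. Taking $\mu=0$ in (8) also gives
$$\|Dh^\top a'\|\gtrsim\|a'\|/\rho\ \text{ for all }a'\in\mathbb R^k,\qquad\|\nabla Q\|^2\gtrsim Q/\rho^2.\tag{10}$$
Since $E$ decreases along the flow, these bounds hold at all times.

**Step 2: the norm grows slowly.** Let $x=\log(1/E)$, which is nondecreasing. We may assume $x\ge2$. Following Lyu and Li (2020), we compare the growth of the norm with the growth of $x$. By (9),
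$$\frac{d\log\rho}{dt}\le\frac{\|\nabla L\|}\rho\le C\frac{\|\nabla L\|^2}{Ex}=C\frac{d\log x}{dt}.$$
Hence $\rho\le x^C$, where from now on $C$ may also depend on the trajectory. The first three derivatives of $f$ are then at most $x^C$. By (9) again,
$$\frac d{dt}\frac1E=\frac{\|\nabla L\|^2}{E^2}\ge x^{-C}.\tag{11}$$
In particular, $E\to0$.

**Step 3: the hill loss is of second order.** We have $\|\nabla R\|\le x^CR$ and $\|\nabla L\|\le x^C(\sqrt Q+R)$. By (10),
$$\dot Q\le-\tfrac12\|\nabla Q\|^2+\tfrac12\|\nabla R\|^2\le-x^{-C}Q+x^CR^2,\qquad|\dot R|/R\le x^C\sqrt E.$$
Every power of $x$ times $\sqrt E$ tends to zero. So for large $t$, the ratio $Y=Q/R^2$ satisfies
$$\dot Y\le-\tfrac12x^{-C}Y+x^C.$$
Because $x$ is nondecreasing and unbounded, $Y\le2x^{2C}$ eventually.

It follows that $R\sim E$ and $\|\nabla L\|\le x^{C'}E$. Together with (11), this gives $x^{-C}\le\frac d{dt}(1/E)\le x^{2C'}$. Integrating yields $E=\tilde\Theta(1/t)$, and hence $x\sim\log t$. This proves item 1, and also $\|\nabla L\|=\tilde\Theta(1/t)$.

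**Step 4: the valley.** By Steps 1 and 3,
$$\nabla^2L=Dh^\top\nabla^2\tilde Q(b)\,Dh+\tilde O(1/t).$$
By (10), the first term has rank $k$, its range is that of $\Pi_h$, and its nonzero eigenvalues are $\tilde\Theta(1)$. Weyl's inequality and Lemma A.3 give item 2, as well as $\|\nabla P_S\|=\tilde O(1)$.

The sharp part of the gradient, $g_S=\|P_S\nabla L\|$, therefore satisfies
$$\dot g_S\le-\lambda_kg_S+\|\nabla P_S\|\,\|\nabla L\|^2\le-(\log t)^{-C}g_S+\tilde O(1/t^2).$$
Integrating over $[t/2,t]$ gives $g_S=\tilde O(1/t^2)$.

Now apply Lemma A.4 on the ball of radius $1/t$ about $w(t)$, with $1/\gamma$ and $\Lambda_0$ polylogarithmic and $\Delta=\tilde O(1/t)$. It provides a point of the river within distance $\tilde O(1/t^2)$.

Finally, $\|\Pi_h\nabla L\|\le g_S+\|P_S-\Pi_h\|\,\|\nabla L\|=\tilde O(1/t^2)$, and $(I-\Pi_h)\nabla Q=0$. Hence
$$\nabla L=(I-\Pi_h)\nabla R+\tilde O(1/t^2).$$
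This proves item 3. ∎
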